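# Which Averaged Losses Are Aligned with Some Decision Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric is decision-aligned if it ranks predictions as a prior-weighted downstream utility does. So far, this criterion has been tested against prescribed kinds of decisions. We ask which metrics are aligned with *any* decision problem. We answer this for test-set averages of a regular classification loss, when the decision-maker treats the labels as independent. A loss that is bounded below is aligned at every test-set size if and only if, after class reweighting, it or one of its signed exponentials is proper. Among label-symmetric losses, exactly one further family appears: the negative log-likelihood plus the logarithm of a Gini mean of the forecast. For symmetric losses with three or more classes, two test points already force this classification. We assume no continuity or separability of the utilities.

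## 1 Introduction

Probabilistic classifiers are usually compared by averaging a loss over a test set. Schneider et al. [1] call such a metric *decision-aligned* with a family of decision problems if a strictly increasing transformation turns it into a prior-weighted negative utility. This transformation, which we call the *link*, may depend on the entire label vector. They test common metrics against binary decisions, selective prediction and top-$k$ selection. They also prove that alignment implies properness when the links are affine with a common slope.

A metric that fails these tests might still be right for a decision problem that was not tried. With $K$ classes and $n$ test points, the definition offers $K^n$ arbitrary monotone functions, and the utility may couple all instances. We show that **for averaged losses, this freedom reduces to a short explicit list**, which contains more than the proper losses.

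Our contributions are as follows:

1. We classify the regular losses, bounded below or label-symmetric, whose averages are aligned with some decision problem at every test-set size (Section 3).
2. We construct the exceptional members of the list, the *Gini losses* (Section 4).
3. We deduce that the mean absolute error (MAE), generalized cross-entropy (GCE) and focal loss are aligned with no decision problem on large test sets. For $K\ge3$, this holds as soon as $n\ge2$ (Section 5).

**Table 1:** Is the averaged loss aligned with some decision problem? The last column allows only decisions that are optimal under every dependence between the labels.

| Loss | $n=1$ | Every $n$ | Marginal decisions, $n\ge3$ |
|---|---|---|---|
| Negative log-likelihood (NLL), Brier score | yes | yes | yes |
| $-\log f_y+\log\lVert f\rVert_2$ | yes | yes | no |
| Gini losses | yes | yes | no |
| MAE, GCE, focal loss | yes | no | no |

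## 2 Related work

We discuss the closest work here and the limits of our results in Appendix A.

**Alignment and properness.** Every decision problem induces a proper scoring rule, and conversely [2, 3]. The general necessary conditions in [1] assume either affine links or pointwise-separable utilities. We remove both assumptions. Shahroudi et al. [4] transform rules that are already proper, and properization [5] changes the report rather than the value of the score. Hartline et al. [6] study properness under independent labels for calibration measures. They show that standard calibration errors are weakly improved, on every label vector, by a constant forecast. Such dominance arguments cannot exclude the losses in Table 1, all of which are aligned when $n=1$.

**Risk attitudes.** It is classical that a nonlinear utility changes which scores are proper [7]. Liu and Saona [8] characterize the rules that are proper for a *given* exponential utility on one outcome. Up to class weights and the sign of the risk parameter, these are our exponentially proper losses. In our problem the utility is unknown, and the task is to show that almost nothing else can occur. Exponential utilities also underlie the monotone additive statistics of Mu et al. [9], where additivity of the evaluation is an axiom. We impose no such axiom on the links.

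**Means and exchangeability.** Gini means [10] and the associated additive entropies [11] are classical. Our proof that Gini losses are aligned uses the Lagrangian argument behind constant-utility market makers [12]. The idea that exchangeability and a sufficient sum produce mixtures of exponential families is taken from Diaconis and Freedman [13]. We prove the version we need.

## 3 Losses that admit a decision problem

### 3.1 Alignability

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\Delta$ be the open probability simplex and $u$ its uniform element. A *loss* is a map $s=(s_y)_{y\in\mathcal Y}:\Delta\to\mathbb R^K$. It is *proper* if $\langle p,s(p)\rangle\le\langle p,s(f)\rangle$ for all $p,f\in\Delta$. It is *symmetric* if permuting the entries of $f$ permutes those of $s(f)$ in the same way.

For $\mathbf f\in\Delta^n$ and $\mathbf y\in\mathcal Y^n$, write

$$S_{\mathbf y}(\mathbf f)=\sum_{i=1}^n s_{y_i}(f_i),\qquad \mathbf f(\mathbf y)=\prod_{i=1}^n f_{i,y_i},\qquad I_{\mathbf y}=S_{\mathbf y}(\Delta^n).$$

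The metric is $S_{\mathbf y}/n$. For a decision problem indexed by $\theta$, let $U_{\theta,\mathbf y}(\mathbf f)$ be the utility, at labels $\mathbf y$, of a chosen Bayes act under the product law $\mathbf f(\cdot)$.

**Definition 3.1 (Alignability).** A loss is *$n$-alignable* if its average is decision-aligned, in the sense of [1], with some decision family. That is, there are a family $\{U_\theta\}$, a nonzero measure $\pi\ge0$ and strictly increasing links $h_{\mathbf y}:I_{\mathbf y}\to\mathbb R$ such that

$$h_{\mathbf y}(S_{\mathbf y}(\mathbf f))=\int-U_{\theta,\mathbf y}(\mathbf f)\,\pi(d\theta)\quad\text{for all }\mathbf f,\mathbf y.$$

It is *alignable* if it is $n$-alignable for every $n\ge1$. The family, prior and links may change with $n$.

**Lemma 3.2 (Reduction).** *A loss is $n$-alignable if and only if there are strictly increasing $h_{\mathbf y}$ such that $L_{\mathbf y}=h_{\mathbf y}\circ S_{\mathbf y}$ satisfies*

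$$\sum_{\mathbf y}\mathbf p(\mathbf y)L_{\mathbf y}(\mathbf p)\le\sum_{\mathbf y}\mathbf p(\mathbf y)L_{\mathbf y}(\mathbf f)\quad\text{for all }\mathbf p,\mathbf f\in\Delta^n.\tag{1}$$

*For $n\ge2$, it is then also $(n-1)$-alignable. The links can be chosen invariant under permutations of the instances, and independent of $\mathbf y$ if $s$ is symmetric.*

*Proof.* Each $-U_\theta$ satisfies (1) by the definition of a Bayes act, hence so does the integral. Conversely, given (1), take the single decision problem with actions $\Delta^n$ and utility $-L$.

Fixing the last forecast and the last true distribution at $q$ in (1) gives links for $n-1$ instances,

$$t\mapsto\sum_z q_z\,h_{\mathbf yz}(t+s_z(q)).\tag{2}$$

Finally, the solutions of (1) form a convex set, so we may average over permutations of the instances. If $s$ is symmetric, we may also average over separate relabelings of each instance. ∎

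### 3.2 Classification

We call $s$ *regular* if it is $C^1$ and any $K-1$ of the differentials $ds_1,\dots,ds_K$ are linearly independent at every point. For $K=2$, this says that neither partial loss has a vanishing derivative. All losses in Table 1 are regular.

Put $e_\gamma(t)=e^{\gamma t}/\gamma$ for $\gamma\ne0$, and $e_0(t)=t$.

**Definition 3.3 (Exponentially proper and Gini losses).** A loss is *exponentially proper* if $(a_y\,e_\gamma\circ s_y)_y$ is proper for some $\gamma\in\mathbb R$ and weights $a_y>0$. For $\alpha,\beta>0$, the *Gini loss* is

$$s^{\alpha,\beta}_y(f)=-\log f_y+\log G(f),\qquad G(f)=\left(\frac{\sum_z f_z^{\alpha}}{\sum_z f_z^{-\beta}}\right)^{1/(\alpha+\beta)}.$$

**Theorem 3.4 (Classification).** *Let $s$ be regular.*

*(a) If $s$ is bounded below, it is alignable if and only if it is exponentially proper.*

*(b) If $s$ is symmetric, it is alignable if and only if it is exponentially proper or equals $A\,s^{\alpha,\beta}+B$ for some $A,\alpha,\beta>0$ and $B\in\mathbb R$.*

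*(c) If $s$ is symmetric and $K\ge3$, it is alignable if and only if it is $2$-alignable.*

*Proof of sufficiency.* For an exponentially proper loss, take $h_{\mathbf y}=(\prod_i a_{y_i})\,e_\gamma$. Under independent labels, the expectation of $L$ is

$$\frac1\gamma\prod_i\mathbb E\big[a_{Y_i}e^{\gamma s_{Y_i}(f_i)}\big]\quad(\gamma\neq0),\qquad \sum_i\mathbb E\big[a_{Y_i}s_{Y_i}(f_i)\big]\prod_{j\ne i}\mathbb E[a_{Y_j}]\quad(\gamma=0).$$

Truthful reporting minimizes each positive factor if $\gamma>0$, maximizes it if $\gamma<0$, and minimizes each summand if $\gamma=0$. Gini losses are treated in Proposition 4.1. ∎

*Proof sketch of necessity.* We draw forecasts at random, draw labels from them, and tilt this law by the derivative of the link. The tilted law is exchangeable, and (1) determines the conditional law of each label given all forecasts. A Harnack-type inequality lets us send $n\to\infty$.

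De Finetti's theorem then yields a one-instance link whose derivative is a mixture of exponentials, all with the same expectation under truthful reporting. Distinct exponents generate a flow on the simplex. Running it forward sends some $s_y$ to $-\infty$, which gives (a). Running it backward identifies the Gini losses, which gives (b). For (c), uniqueness of the one-instance link replaces the limit. The full proof is in Appendices B.1–B.6.

**Remark 3.5 (Improper but aligned).** For a binary label $y\in\{0,1\}$, the loss $\log|f-y|$ is exponentially proper, because $e^{2s}$ is the Brier score. Its expectation tends to $-\infty$ at both extreme forecasts, whatever the truth. Nevertheless, its average ranks predictions on every test set exactly as a decision utility does.

### 3.3 Decisions that use only marginals

Call a decision family *marginal* if the act chosen for $\mathbf f$ is optimal under every joint law with marginals $f_1,\dots,f_n$. This holds whenever each action's utility is a sum of functions of single labels. It covers the binary decisions and the non-separable top-$k$ classification task of [1].

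**Proposition 3.6 (Marginal decisions force affine links).** *Let $s$ be regular and fix $n\ge3$. Its average is aligned with some marginal family if and only if $s$ is proper. In every such alignment, $h_{\mathbf y}(t)=At+b(\mathbf y)$ for a constant $A>0$.*

*Proof sketch.* Perturbing the dependence between two labels must preserve the first-order condition. A third instance then forces all link derivatives to agree. The full proof is in Appendix B.7.

For these metrics and decisions, **the affine-link hypothesis in the properness result of [1] holds automatically**.

## 4 Gini losses

### 4.1 Construction of the decision problem

**Proposition 4.1 (Gini losses are alignable).** *For every $n$, the loss $s^{\alpha,\beta}$ satisfies (1) with the link given by*

$$h'(t)=\beta e^{(1+\beta)t}+\alpha e^{(1-\alpha)t}.$$

*Proof.* Power sums multiply over product laws, so the Gini mean of the vector $(\mathbf f(\mathbf y))_{\mathbf y}$ is $G(\mathbf f)=\prod_iG(f_i)$. Hence $e^{S_{\mathbf y}(\mathbf f)}=G(\mathbf f)/\mathbf f(\mathbf y)$.

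Let $\Psi(t)=e^{\beta t}-e^{-\alpha t}$. The definition of $G$ gives $\sum_{\mathbf y}\Psi(S_{\mathbf y}(\mathbf f))=0$ for every $\mathbf f$. Since $h'=e^t\Psi'$ and $\Psi'>0$, we have $h(t)-h(t_0)\ge e^{t_0}(\Psi(t)-\Psi(t_0))$ for all $t,t_0$. Therefore

$$\sum_{\mathbf y}\mathbf p(\mathbf y)\big[L_{\mathbf y}(\mathbf f)-L_{\mathbf y}(\mathbf p)\big]\ge G(\mathbf p)\sum_{\mathbf y}\big[\Psi(S_{\mathbf y}(\mathbf f))-\Psi(S_{\mathbf y}(\mathbf p))\big]=0.\qquad∎$$

### 4.2 Properties

**Proposition 4.2 (Gini losses are exceptional).** *Every Gini loss is regular. It is exponentially proper only if $K=2$ and $\alpha=\beta$.*

*Proof.* The identity $s_y-s_z=\log(f_z/f_y)$ shows that $s$ is an immersion. Its unique linear relation $\sum_y\nu_y\,ds_y=0$ has coefficients

$$\nu_y=\frac{\alpha}{\alpha+\beta}\frac{f_y^\alpha}{\sum_zf_z^\alpha}+\frac{\beta}{\alpha+\beta}\frac{f_y^{-\beta}}{\sum_zf_z^{-\beta}}>0,$$

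so $s$ is regular.

Exponential properness would give $\nu_y\propto a_yf_y^{1-\gamma}$, and evaluation at $u$ makes the weights equal. Keep $f_2=\dots=f_K$. As $f_1\to1$, we have $\nu_1\to\alpha/(\alpha+\beta)\in(0,1)$, which forces $\gamma=1$ and $\nu\equiv u$. As $f_1\to0$, we have $\nu_1\to\beta/(\alpha+\beta)$. Both limits must equal $1/K$, which proves the claim. ∎

## 5 Common losses

Many losses are *local*, meaning $s_y(f)=l(f_y)$. Examples are GCE [14], with $l(x)=(1-x^k)/k$, and the focal loss [15], with $l(x)=-(1-x)^k\log x$, where $k>0$. Up to scale, MAE is GCE with $k=1$.

**Corollary 5.1.** *Let $l$ be $C^1$ with $l'<0$. The corresponding local loss is $1$-alignable. For $K\ge3$, it is $2$-alignable if and only if $l$ is a positive affine transform of*

$$-\log x\qquad\text{or}\qquad\log(b-\log x),\quad b\ge0.$$

*MAE, GCE and the focal loss fail to be $n$-alignable for every $n\ge2$ if $K\ge3$, and for all sufficiently large $n$ if $K=2$.*

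*Proof.* The link $-\log l^{-1}$ turns the loss into the NLL, which gives $1$-alignability.

Let $K\ge3$. Gini losses are not local, since $s_1\to-\infty$ as $f_2\to0$ with $f_1$ fixed. By Theorem 3.4, $2$-alignability therefore means that some $g=e_\gamma\circ l$ defines a proper loss. The class weights are equal by the first-order condition at $u$.

As in the classical locality argument [2], the first-order condition gives $xg'(x)=\tilde xg'(\tilde x)$ whenever $x+\tilde x<1$. Hence $g=A(b-\log x)$ with $A>0$. This is impossible for $\gamma<0$, and it gives the two stated forms for $\gamma=0$ and $\gamma>0$. GCE is bounded, so it has neither form. The focal loss equals $-\log x+o(1)$ as $x\to0$ but is not $-\log x$, so it has neither form.

For $K=2$, Theorem 3.4(a) requires $x\,l'(x)e^{\gamma l(x)}$ to take equal values at $x$ and $1-x$. Let $x\to0$. For GCE, the two values tend to $0$ and $-1$. For the focal loss, they are asymptotic to $-x^{-\gamma}$ and $-(1+k)x^k$. So alignability fails at some $n$, and by Lemma 3.2 at every larger $n$. ∎

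In particular, the number $2$ in Theorem 3.4(c) is optimal.

## 6 Conclusion

We determined which regular averaged losses, bounded below or symmetric, can be read as rankings by a decision utility at every test-set size. Arbitrary label-dependent links add class weights, one risk parameter and the Gini family to the proper losses. These additions disappear when decisions must be optimal under every dependence between labels. For a loss in these classes that is outside the list, no choice of downstream task or prior restores alignment on large test sets.

## Appendix A. Scope of the paper

A prediction vector specifies only marginals, so a general batch decision needs a convention about the joint law. Theorem 3.4 uses independence, and Proposition 3.6 requires optimality under every dependence. The negative results for the first convention also hold for the second, and they persist if boundary forecasts are allowed.

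We do not classify regression losses, non-regular losses, or losses that are both asymmetric and unbounded below. Outside Theorem 3.4(c), our proof gives no general bound on the first $n$ at which alignment fails.

## Appendix B. Omitted proofs

Throughout, $s$ is regular and $1$-alignable. Each $I_{\mathbf y}$ is then an open interval. We write $\lambda(\varphi)$ for the integral of $\varphi$ against a measure $\lambda$.

### B.1 Preliminaries

**The normal vector.** The relation $\sum_y\nu_y(p)\,ds_y(p)=0$ is unique up to scale and has no zero coefficient. If its coefficients had both signs, some direction would decrease every $s_y$, contradicting (1). So we may take $\nu:\Delta\to\Delta$, and this map is continuous. In particular, $ds_y\ne ds_z$ everywhere for $y\ne z$.

**Pullbacks.** For $\varphi\in C_c(\Delta^n)$, let $\varphi^{\mathbf y}$ be the density of the image of $\varphi\,d\mathbf p$ under $S_{\mathbf y}$. Since $S_{\mathbf y}$ is locally a coordinate of a $C^1$ chart, $\varphi^{\mathbf y}\in C_c(I_{\mathbf y})$. For a Radon measure $\lambda$ on $I_{\mathbf y}$, define $(S_{\mathbf y}^*\lambda)(\varphi)=\lambda(\varphi^{\mathbf y})$. If $\lambda$ has density $w$, this measure is $w(S_{\mathbf y})\,d\mathbf p$. We use four facts.

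- **(P1)** $(\varphi\otimes\zeta)^{\mathbf{yz}}=\varphi^{\mathbf y}*\zeta^{\mathbf z}$.
- **(P2)** If $\varphi\ge0$ and $\varphi(\mathbf p)>0$, then $\varphi^{\mathbf y}(S_{\mathbf y}(\mathbf p))>0$.
- **(P3)** Every $\psi\in C_c(I_{\mathbf y})$ is some $\varphi^{\mathbf y}$, with $\varphi\ge0$ if $\psi\ge0$. Indeed, choose $\zeta\ge0$ with $\zeta^{\mathbf y}>0$ on the support of $\psi$, and set $\varphi=\zeta\cdot(\psi/\zeta^{\mathbf y})\circ S_{\mathbf y}$.
- **(P4)** Suppose $dS_{\mathbf y}$ and $dS_{\mathbf z}$ are everywhere independent, and $S_{\mathbf y}^*\lambda=g\,S_{\mathbf z}^*\tilde\lambda$ for a continuous $g>0$ and measures of full support. Then $\lambda$ and $\tilde\lambda$ have continuous positive densities. If $g=1$, the densities are one and the same constant.

For (P4), use a chart whose first two coordinates are $S_{\mathbf y}$ and $S_{\mathbf z}$. The identity becomes $\lambda(dt)\,dt'\,dv=g\,dt\,\tilde\lambda(dt')\,dv$, and integrating out all but one variable gives the densities. For the last claim, a function that depends only on $t$ and also only on $t'$ is locally constant.

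Given links, let $m_{\mathbf y}=S_{\mathbf y}^*(dh_{\mathbf y})$, where $dh_{\mathbf y}$ is the Stieltjes measure. It has full support because $h_{\mathbf y}$ is strictly increasing.

**Lemma B.1 (First-order condition).** *Let $J$ be a smooth map from an open subset of $\Delta^n$ to laws on $\mathcal Y^n$. Suppose $\langle J(\mathbf p),L(\mathbf p)\rangle\le\langle J(\mathbf p),L(\mathbf f)\rangle$ for all $\mathbf p,\mathbf f$ in that set. Then $\sum_{\mathbf y}J_{\mathbf y}\,m_{\mathbf y}\,dS_{\mathbf y}=0$ there, as a covector-valued measure.*

*Proof.* The function $R=\langle J,L\rangle$ satisfies $R(\mathbf f)-R(\mathbf p)\le\langle J(\mathbf f)-J(\mathbf p),L(\mathbf p)\rangle$. Since $L$ is locally bounded, $R$ is locally Lipschitz, and $dR=\langle dJ,L\rangle$ wherever $R$ is differentiable. The product rule for distributions gives $\langle J,dL\rangle=0$. Finally, $dL_{\mathbf y}=m_{\mathbf y}\,dS_{\mathbf y}$. This is the chain rule for smooth links, and it follows in general by mollifying $h_{\mathbf y}$. ∎

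**Balanced systems.** An *$n$-system* is a family of nonnegative Radon measures $\lambda_{\mathbf y}$ on $I_{\mathbf y}$, for $\mathbf y\in\mathcal Y^n$. Put $\sigma_{\mathbf y}=\mathbf p(\mathbf y)\,S_{\mathbf y}^*\lambda_{\mathbf y}$ and $\sigma=\sum_{\mathbf y}\sigma_{\mathbf y}$. The system is *balanced* if

$$\sum_{\mathbf y:\,y_i=y}\sigma_{\mathbf y}=\nu_y(p_i)\,\sigma\quad\text{for all }i,y.\tag{3}$$

Links satisfying (1) give a balanced system $\lambda_{\mathbf y}=dh_{\mathbf y}$. To see this, apply Lemma B.1 to the product law, take the component of instance $i$, pass to densities with respect to $\sigma$, and use the uniqueness of $\nu$.

Integrating out some instances against a nonnegative $\zeta\in C_c$ gives another balanced system. Indeed, by (P1), the measures $\varphi\mapsto\sum_{\mathbf z}\sigma_{\mathbf{yz}}(\varphi\otimes\zeta)$ arise from the system

$$\psi\mapsto\sum_{\mathbf z}\lambda_{\mathbf{yz}}\big(\psi*(\zeta_{\mathbf z})^{\mathbf z}\big),\qquad \zeta_{\mathbf z}(\mathbf q)=\zeta(\mathbf q)\,\mathbf q(\mathbf z),$$

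and they inherit (3).

**Stationary weights.** Call continuous positive functions $w_y$ on $I_y$ *stationary* if $\sum_yp_y\,w_y(s_y(p))\,ds_y(p)=0$ on $\Delta$. Let $\ell_y$ be an antiderivative of $w_y$ composed with $s_y$. We extend functions on $\Delta$ to the positive orthant by homogeneity of degree zero.

**Lemma B.2 (Stationarity implies properness).** *If $w$ is stationary, then $D\ell$ is symmetric and $\ell$ is strictly proper. In particular, $s$ is injective. If $w_y(t)=a_ye^{\gamma t}$, then $s$ is exponentially proper.*

*Proof.* Stationarity says that $H(x)=\langle x,\ell(x)\rangle$ has gradient $\ell$. So $D\ell(x)$ is symmetric, and by regularity its kernel is $\mathbb Rx$.

Suppose it has an eigenvector $v$ with positive eigenvalue. For small $t>0$, the difference $s_y(x+tv)-s_y(x)$ has the sign of $v_y$ whenever $v_y\ne0$. With $L$ from (1) for $n=1$, it follows that $\langle v,L(x+tv)-L(x)\rangle>0$. Adding the inequalities (1) at $x$ and at $x+tv$ shows that this quantity is at most zero, a contradiction.

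Hence $H$ is strictly concave on $\Delta$, and $\langle p,\ell(f)\rangle=H(f)+\langle p-f,\nabla H(f)\rangle>H(p)$ for $f\ne p$. ∎

**Lemma B.3 (Flow).** *Let $w$ be stationary, and let $F_y\in C^1(I_y)$ satisfy $\sum_yp_yF_y(s_y(p))=0$ on $\Delta$. Through each $p=x(0)$ there is a curve $x(\tau)$ in the positive orthant along which*

$$\frac{d}{d\tau}\log x_y=-\frac{F_y'}{w_y}(s_y),\qquad\frac{d}{d\tau}s_y=\frac{F_y}{w_y}(s_y).$$

*It extends in either time direction as long as the first right-hand sides stay bounded.*

*Proof.* Peano's theorem gives a maximal solution of the first equation, with the stated continuation property. Differentiating $\sum_yx_yF_y(s_y(x))=0$ in $x_z$ gives $F_z=\sum_y\dot x_y\,\partial_z\ell_y$. By the symmetry of $D\ell$, this equals $\dot\ell_z=w_z\dot s_z$. ∎

**Lemma B.4 (Touching).** *Let $O$ be a connected open subset of a Euclidean space, and let $\Omega\subsetneq O$ be open and nonempty. Let $T_j$ be $C^1$ functions on $O$ whose differentials are nonzero and pairwise non-proportional at every point. Then some $x\in O\setminus\Omega$ has $T_j(x)\in T_j(\Omega)$ for all but at most one $j$.*

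*Proof.* Choose a point of $\Omega$ close to a boundary point of $\Omega$ in $O$. The largest open ball around it inside $\Omega$ has a boundary point $x\in O\setminus\Omega$. At most one gradient $\nabla T_j(x)$ is normal to the sphere. For every other $j$, the function $T_j-T_j(x)$ takes both signs on the ball, and so vanishes somewhere in it. ∎

### B.2 The collinear case

For $K=2$, put $\kappa=-ds_2/ds_1>0$. Call $s$ *collinear* if $K=2$ and $\kappa$ is constant.

**Lemma B.5.** *A collinear $2$-alignable loss is exponentially proper.*

*Proof.* Here $\nu$ is constant, so (3) gives $\sigma_{12}=\sigma_{21}$. Use the values $x,x'$ of $s_1$ as coordinates for the two instances. Let $\omega(x)=\log(p_2/p_1)$, a monotone $C^1$ bijection from $I_1$ onto $\mathbb R$. Then

$$m_{12}=e^{\omega(x)-\omega(x')}\,m_{21}.$$

Up to constants, $S_{12}=x-\kappa x'$ and $S_{21}=x'-\kappa x$. The Jacobian of the coordinate change is common to both sides, so we may take pullbacks relative to $dx\,dx'$.

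If $\kappa=1$, both measures have full support and are locally invariant under diagonal translations. Hence $\omega(x)-\omega(x')$ is invariant too, and $\omega$ is affine.

If $\kappa\ne1$, then (P4) writes $\omega(x)-\omega(x')$ as a function of $S_{12}$ plus a function of $S_{21}$. Applying $(\kappa\partial_x+\partial_{x'})(\partial_x+\kappa\partial_{x'})$ in the sense of distributions gives $\omega''(x)=\omega''(x')$. So $\omega$ is a polynomial of degree at most two. Being a monotone bijection onto $\mathbb R$, it is affine.

In both cases, $s_y=A(\sum_z\nu_z\log p_z-\log p_y)+b_y$ with $A\ne0$. The weights $w_y(t)=\nu_ye^{(t-b_y)/A}$ are stationary, and Lemma B.2 applies. ∎

### B.3 Mixtures of exponentials

In this subsection, $s$ is not collinear. Then there is an open ball $D\subset\Delta^2$ on which the $K^2$ differentials $dS_{yz}$ are pairwise non-proportional. For $K\ge3$, any ball works. For $K=2$, take a small ball around a pair $(p,q)$ with $\kappa(p)\ne\kappa(q)$ and $\kappa(p)\kappa(q)\ne1$.

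The $K^3$ differentials $dS_{\mathbf y}$ are then pairwise non-proportional on $\Delta\times D$. Fix a nonzero $\eta\ge0$ in $C_c(D)$ and a closed ball $B_0\subset\Delta$.

**Lemma B.6 (Harnack-type inequality).** *For each compact $B\subset\Delta$, there is a constant $C_B$ such that every balanced $3$-system satisfies*

$$\sigma(1_B\otimes\eta)\le C_B\,\sigma(1_{B_0}\otimes\eta).$$

*Proof.* Call a measure associated with the system *controlled* at a point if its mass on some neighborhood is at most $C\sigma(1_{B_0}\otimes\eta)$, where the neighborhood and $C$ do not depend on the system. Let $\Omega\subset\Delta\times D$ be the set where $\sigma$ is controlled. It is open and nonempty.

By (P2), $\lambda_{\mathbf y}$ is controlled at every point of $S_{\mathbf y}(\Omega)$. Hence $\sigma_{\mathbf y}$ is controlled at every $\mathbf p$ with $S_{\mathbf y}(\mathbf p)\in S_{\mathbf y}(\Omega)$.

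Suppose $\Omega\ne\Delta\times D$. Lemma B.4 gives $\mathbf p\notin\Omega$ at which all $\sigma_{\mathbf y}$ are controlled, except possibly for one label vector $\mathbf y^*$. Apply (3) with $i=1$ and $y\ne y_1^*$. Since $\nu_y>0$, the measure $\sigma$ is controlled at $\mathbf p$, a contradiction.

So $\Omega=\Delta\times D$, and the claim follows by covering $B\times\operatorname{supp}\eta$ with finitely many neighborhoods. ∎

We use de Finetti's theorem in the following form [16]. An infinite exchangeable sequence in a Polish space is conditionally i.i.d. given a random probability measure, which is the almost sure limit of the empirical measures.

**Proposition B.7 (Exponential mixture).** *If $s$ is alignable and not collinear, there are a continuous $c>0$ on $\Delta$ and a compactly supported probability measure $\xi$ on pairs $(a,\gamma)\in[0,\infty)^K\times\mathbb R$ such that*

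$$\sum_yp_y\,a_ye^{\gamma s_y(p)}=c(p)\quad\text{for all }p\in\Delta,\ (a,\gamma)\in\operatorname{supp}\xi,\tag{4}$$

*and the weights $w_y(t)=\int a_ye^{\gamma t}\,d\xi$ are stationary. If $s$ is symmetric, we may take $a_1=\dots=a_K$ on $\operatorname{supp}\xi$.*

*Proof.* *Step 1: An exchangeable limit.* For each $n$, take links for $n+2$ instances, symmetrized as in Lemma 3.2. Integrate out the last two instances against $\eta$. This gives a permutation-invariant balanced $n$-system with measures $\sigma^n_{\mathbf y}$ and $\sigma^n\ne0$.

Integrating out instances $2,\dots,n$ of the original system and applying Lemma B.6 gives

$$\sigma^n(1_B\otimes\zeta)\le C_B\,\sigma^n(1_{B_0}\otimes\zeta)\tag{5}$$

for nonnegative $\zeta\in C_c(\Delta^{n-1})$. By monotone convergence, (5) holds for all continuous $\zeta\ge0$.

Exhaust $\Delta$ by compact sets $B_j\subset\operatorname{int}B_{j+1}$, $j\ge0$. Choose a continuous $\rho:\Delta\to(0,1]$ with $\rho=1$ on $B_0$ and, for every $j\ge1$,

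$$\rho\le\frac{2^{-j}}{1+C_{B_{j+1}}+\max_{n\le j}\sigma^n(B_{j+1}^n)}\quad\text{outside }B_j.$$

Then $0<\sigma^n(\rho^{\otimes n})<\infty$ for every $n$. Let $\mathbb P_n$ be the probability law proportional to $\rho^{\otimes n}\sigma^n_{\mathbf y}$ on $(\Delta\times\mathcal Y)^n$, with coordinates $X_i=(P_i,Y_i)$.

By (5), $\mathbb P_n(P_1\in B_{j+1}\setminus B_j)\le2^{-j}$, so all finite-dimensional marginals are tight. Along a subsequence, they converge to those of an infinite exchangeable sequence. Let $Q$ be its directing random measure and $\Pi$ the law of $Q$.

*Step 2: The directing measure is exponential.* For $\varphi\in C_c(\Delta)$, define

$$\Lambda_y(\varphi)=\int\frac{\varphi(p)}{\rho(p)p_y}\,Q(dp,y),$$

which is continuous in $Q$. We claim that for all $Q\in\operatorname{supp}\Pi$,

$$\varphi_1^y*\varphi_2^z=\varphi_3^y*\varphi_4^z\quad\Longrightarrow\quad\Lambda_y(\varphi_1)\Lambda_z(\varphi_2)=\Lambda_y(\varphi_3)\Lambda_z(\varphi_4).\tag{6}$$

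To prove this, consider the bounded continuous function

$$\Phi\big((p,y'),(q,z')\big)=1_{y'=y,\,z'=z}\,\frac{\varphi_1(p)\varphi_2(q)-\varphi_3(p)\varphi_4(q)}{\rho(p)p_y\,\rho(q)q_z}.$$

By (P1), $\Phi(X_1,X_2)$ integrates to zero under $\mathbb P_n$ against every compactly supported continuous function of $X_3,\dots,X_n$. Its conditional expectation given these variables therefore vanishes. Hence $\mathbb E_n[\Phi(X_1,X_2)\Phi(X_3,X_4)]=0$ for $n\ge4$. In the limit, $\int(Q^{\otimes2}(\Phi))^2\,d\Pi=0$, and continuity gives (6) on the support.

Fix $Q\in\operatorname{supp}\Pi$. By (6), $\varphi^y=0$ implies $\Lambda_y(\varphi)^2=0$. With (P3), this gives nonnegative Radon measures $\mu_y$ on $I_y$ such that $\Lambda_y(\varphi)=\mu_y(\varphi^y)$.

Smooth test functions satisfy $\psi'*\chi=\psi*\chi'$, so (6) gives $\mu_y(\psi')\mu_z(\chi)=\mu_y(\psi)\mu_z(\chi')$. Choose $z$ and $\chi$ with $\mu_z(\chi)\ne0$, and put $\gamma=-\mu_z(\chi')/\mu_z(\chi)$. Then $\mu_y'=\gamma\mu_y$ in the sense of distributions, for every $y$. Thus

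$$Q(dp,y)=\rho(p)\,p_y\,a_ye^{\gamma s_y(p)}\,dp,\tag{7}$$

where $a\ge0$ is nonzero and $(a,\gamma)$ depends continuously on $Q$.

If $s$ is symmetric, the systems do not depend on the labels. For $\varphi_1^y=\varphi_2^z$, apply the same second-moment argument to

$$\Phi(p,y')=\frac{1_{y'=y}\,\varphi_1(p)-1_{y'=z}\,\varphi_2(p)}{\rho(p)p_{y'}}.$$

It gives $\mu_y=\mu_z$, so all $a_y$ agree.

*Step 3: Conditioning on the forecasts.* By (3), $1_{Y_1=y}-\nu_y(P_1)$ integrates to zero under $\mathbb P_n$ against every bounded continuous function of finitely many forecasts. This passes to the limit, so

$$\mathbb P(Y_1=y\mid P_1,P_2,\dots)=\nu_y(P_1).$$

The $\Delta$-marginal $\bar Q$ of $Q$ is determined by $P_1,P_2,\dots$ through their empirical measures. Computing $\mathbb E[\varphi(P_1)1_{Y_1=y}\mid\bar Q]$ in two ways gives

$$\mathbb E\Big[\int\varphi(p)\,Q(dp,y)\,\Big|\,\bar Q\Big]=\bar Q(\varphi\,\nu_y)\tag{8}$$

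almost surely, simultaneously for a countable measure-determining family of $\varphi\in C_c(\Delta)$.

Fix a value of $\bar Q$ for which (8) holds and the conditional law of $Q$ is concentrated on measures (7) with that marginal. Write the density of $\bar Q$ as $\rho c$, and let $\xi$ be the conditional law of $(a,\gamma)$. Then $c$ is continuous and positive. Equation (4) holds $\xi$-almost surely, and hence on the support, since it is a closed condition.

*Step 4: Compact support and stationarity.* If $(a,\gamma)$ satisfies (4), some $y$ has $a_ye^{\gamma s_y(u)}\ge c(u)$. For that $y$ and all $p$,

$$e^{\gamma(s_y(p)-s_y(u))}\le\frac{c(p)}{p_y\,c(u)}.$$

Each $s_y$ takes values on both sides of $s_y(u)$, so $\gamma$ is bounded. Then (4) bounds $a$.

Thus the $w_y$ are smooth, and (8) gives $p_yw_y(s_y(p))=\nu_y(p)c(p)$ for every $p$. So they are positive and stationary. ∎

### B.4 Proof of Theorem 3.4(a)

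Let $s$ be alignable and bounded below. By Lemma B.5, we may assume that it is not collinear. Take $\xi$ and $w$ from Proposition B.7, and put

$$\bar\gamma=\int\gamma\,d\xi,\qquad F_y=w_y'-\bar\gamma w_y.$$

By (4), $\sum_yp_yF_y(s_y(p))=0$. The ratios $F_y'/w_y$ are bounded because $\xi$ has compact support, so the flow of Lemma B.3 exists for all time. The ratios $F_y/w_y$ are nondecreasing because mixtures of exponentials are log-convex.

Suppose the numbers $F_y(s_y(p))$ are not all zero at some $p$. Then one of them is negative. Along the forward flow from $p$, the corresponding derivative $\dot s_y=(F_y/w_y)(s_y)$ stays at or below its negative initial value. So $s_y\to-\infty$, contradicting the lower bound.

Hence $w_y'=\bar\gamma w_y$ on $I_y$ for every $y$, and $s$ is exponentially proper by Lemma B.2. ∎

### B.5 Proof of Theorem 3.4(b)

Let $s$ be symmetric, and subtract a constant so that $s(u)=0$. All $I_y$ equal one interval $I\ni0$. The next lemma serves both (b) and (c).

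**Lemma B.8.** *Let $W\subset C^\infty(I)$ be a vector space of dimension at most two that is closed under differentiation. Suppose it contains a positive $w$ such that $w_y=w$ is stationary, and that for some function $c$,*

$$\sum_yp_yF(s_y(p))=c(p)F(0)\quad\text{for all }F\in W,\ p\in\Delta.\tag{9}$$

*Then $s$ is exponentially proper or a positive multiple of a Gini loss.*

*Proof.* If $\dim W=1$, then $w$ is an exponential and Lemma B.2 applies. Otherwise, $W$ is the solution space of a homogeneous second-order linear equation with constant real coefficients.

Choose $F\in W$ with $F(0)=0$ and $F'(0)=w(0)$. The function $F'-w\in W$ vanishes at zero, so $F'=w+rF$ for some $r$. Put $\Psi(t)=e^{-rt}F(t)$. Then $\Psi(0)=0$ and $\Psi'=e^{-rt}w>0$ on $I$.

*Step 1: The loss is logarithmic up to a label-free term.* By (9), Lemma B.3 applies to $F$. Along the flow from $p$,

$$\frac d{d\tau}\Psi(s_y)=\Psi(s_y),\qquad\frac d{d\tau}\big(\log x_y+rs_y\big)=-1.$$

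In backward time, each $s_y$ stays between zero and its initial value. So the flow extends to $\tau\to-\infty$, where $s(x(\tau))\to0$ and

$$e^\tau x(\tau)\to x^*=\big(p_ye^{rs_y(p)}\big)_y.$$

By continuity and homogeneity, $s(x^*)=0=s(u)$. By injectivity, $x^*$ is a multiple of $u$. Hence $G(p):=p_ye^{rs_y(p)}$ does not depend on $y$.

Apply strict properness of $\ell$ to $p$ and to $p$ with two entries swapped. This shows that $p_y>p_z$ implies $s_y(p)<s_z(p)$, so $r>0$. After rescaling $s$, we may assume $r=1$. With (9), we obtain

$$s_y(p)=\log G(p)-\log p_y,\qquad\sum_y\Psi(s_y(p))=0.\tag{10}$$

*Step 2: The label-free term is a Gini mean.* By (10), the differences $s_y-s_z$ are unbounded, so $I$ is unbounded. The function $\Psi$ also solves a second-order equation with constant real coefficients. Its characteristic roots are real, since otherwise $\Psi'$ would change sign on every half-line.

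Write the roots as $\beta\ge-\alpha$. Up to a positive factor, $\Psi(t)=e^{\beta t}-e^{-\alpha t}$, or $\Psi(t)=te^{\beta t}$ for a double root.

Suppose both roots are positive. Then $\Psi'$ has a negative zero, so $I$ is bounded below. Also, $\Psi$ is bounded below and tends to $+\infty$ at $+\infty$, so (10) bounds $I$ above. This is a contradiction. Two negative roots are excluded in the same way, with signs reversed. Hence $\alpha,\beta\ge0$.

If $\alpha\beta=0$, then $w=e^t\Psi'$ is a single exponential and Lemma B.2 applies. Otherwise, (10) reads

$$G^\beta\sum_yp_y^{-\beta}=G^{-\alpha}\sum_yp_y^\alpha,$$

so $s=s^{\alpha,\beta}$. ∎

Now let $s$ be alignable. By Lemma B.5, we may assume that it is not collinear. In Proposition B.7, evaluating (4) at $u$ gives $a_y=c(u)$. So every exponent in the support of $\xi$ satisfies

$$\sum_yp_ye^{\gamma s_y(p)}=c(p)/c(u).$$

For any $p$ with $s(p)\ne0$, the left side is strictly convex in $\gamma$. Hence at most two exponents occur. The span of the corresponding exponentials satisfies the hypotheses of Lemma B.8, which proves (b). ∎

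### B.6 Proof of Theorem 3.4(c)

Let $K\ge3$, and let $s$ be symmetric and $2$-alignable with $s(u)=0$. Take a label-independent link $h$ on $I+I$. We construct a space $W$ as in Lemma B.8.

*Step 1: One-instance links are unique.* For any one-instance links, (3) gives $m_y=\frac{\nu_yp_z}{\nu_zp_y}\,m_z$. The differentials $ds_y$ and $ds_z$ are independent for $y\ne z$. By (P4), the links have continuous positive derivatives $w_y$, and these are stationary. For a second choice $\tilde w$, we have

$$(\tilde w_y/w_y)(s_y)=(\tilde w_z/w_z)(s_z).$$

By (P4) again, these ratios are a common constant.

*Step 2: The space $W$.* By (2), the map $t\mapsto\sum_zq_zh(t+s_z(q))$ is a one-instance link for each $q$. At $q=u$, it is $h|_I$, whose derivative we call $w$. By Step 1, its derivative for general $q$ is $c(q)w$ for some $c(q)>0$.

For $\psi\in C_c^\infty(I)$, define

$$F_\psi(x)=-\int\psi'(t)\,h(t+x)\,dt,\qquad x\in I.$$

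These functions are smooth and form a vector space $W$. It is closed under differentiation because $F_\psi'=F_{-\psi'}$. It satisfies (9) because

$$\sum_zq_zF_\psi(s_z(q))=c(q)\int\psi w\,dt=c(q)F_\psi(0).$$

*Step 3: The dimension is at most two.* Let $F\in W$ with $F(0)=F'(0)=0$. We show that $F=0$.

Consider the line $q(\tau)=u+\tau(K-1,-1,\dots,-1)$. On it, write $s_1=A(\tau)$ and $s_2=\dots=s_K=B(\tau)$. Symmetry gives $\nu(u)=u$, so $A'(0)=-(K-1)B'(0)$, and this is nonzero by regularity. By (9), for small $\tau\ne0$,

$$\frac{|F(A)|}{A^2}=(K-1)\,\frac{q_2}{q_1}\,\frac{B^2}{A^2}\cdot\frac{|F(B)|}{B^2}.$$

The prefactor tends to $1/(K-1)\le1/2$, and $|B|\le|A|$ for small $\tau$. For small $\varepsilon$, the finite number $N=\sup_{0<|t|\le\varepsilon}|F(t)|/t^2$ therefore satisfies $N\le\frac34N$. So $F$ vanishes near zero.

Let $\Omega$ be the set of $q$ such that $F$ vanishes near every $s_z(q)$. It is open and contains $u$. If $\Omega\ne\Delta$, Lemma B.4 gives $q\notin\Omega$ such that $F$ vanishes near all but at most one $s_z(q)$. By (9), the remaining $F\circ s_z$ vanishes near $q$. Since $s_z$ is an open map, $q\in\Omega$, a contradiction. Hence $F=0$ and $\dim W\le2$.

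*Step 4: Conclusion.* As $\psi$ runs through an approximate identity at zero, $F_\psi\to w$ pointwise on $I$. A finite-dimensional space is closed under pointwise limits, so $w\in W$. By Lemma B.8, $s$ is exponentially proper or a positive multiple of a Gini loss. In either case it is alignable. ∎

### B.7 Proof of Proposition 3.6

If $s$ is proper, take the reports as actions and $-S$ as the utility. This decision problem is marginal.

Conversely, alignment with a marginal family makes $\mathbf p$ minimize $\langle J,L(\cdot)\rangle$ for every law $J$ with marginals $\mathbf p$. Choose labels $y\ne y'$ for the first instance and $z\ne z'$ for the second. Fix all other labels and suppress them in the notation. Let $\epsilon$ equal $+1$ at $yz$ and $y'z'$, equal $-1$ at $yz'$ and $y'z$, and vanish elsewhere.

Locally in $\mathbf p$, adding a small multiple of $\epsilon$ to the product law gives another law with the same marginals. Applying Lemma B.1 to both laws and subtracting gives

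$$\sum_{\mathbf y}\epsilon_{\mathbf y}\,m_{\mathbf y}\,dS_{\mathbf y}=0.$$

The component of the third instance gives $m_{yz}-m_{yz'}=m_{y'z}-m_{y'z'}$. The component of the first then gives

$$(m_{yz}-m_{yz'})(ds_y-ds_{y'})=0,$$

so $m_{yz}=m_{yz'}$.

The same argument applies to any ordering of the instances. Hence $m_{\mathbf y}=m_{\mathbf y'}$ whenever the two label vectors differ in one place. For such vectors, $dS_{\mathbf y}$ and $dS_{\mathbf y'}$ are independent, since they share a nonzero component and differ in another. By (P4), all $dh_{\mathbf y}$ equal $A\,dt$ for one constant $A>0$. Thus $h_{\mathbf y}(t)=At+b(\mathbf y)$, and (1) reduces to the properness of $s$. ∎
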